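# SHARP RATE BOUNDS FOR COORDINATE DESCENT METHODS WITH HYPERPLANE ANGLE PROBABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract** A familiar geometric argument says that a projection method should move to a hyperplane making a large angle with the current one. We ask how much randomized coordinate descent can gain in this way. We study all Markov rules with symmetric weights, which include every probability proportional to a function of this angle. The rate of a rule is one minus its asymptotic mean-square convergence factor. For a matrix of rank $d\ge2$, it is at most $\min\{2,(1+\mu)d/(d-1)\}$ times the rate of independent sampling with the same column frequencies, where $\mu$ is the largest mean cosine of a move. Orthogonal moves therefore gain at most $d/(d-1)$. For the weights $\sin^p\theta$, the worst-case ratio to the rate of uniform sampling is exactly $1/2$ if $0<p\le2$, and of order $2^{-p}$ if $p>2$. On Gaussian matrices whose aspect ratio tends to a finite positive limit other than one, uniform sampling is asymptotically optimal among all symmetric rules.

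**Keywords** Linear systems, randomized coordinate descent, angle probability, reversible Markov chain, convergence rate.

**MSC(2010)** 65F10, 60J10, 68W20.

## 1. Introduction

Consider the linear system

$$Ax=b,\quad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,\tag{1.1}$$

where $A$ has rank $d\ge2$ and no zero column, and let $x_\star=A^\dagger b$. A coordinate descent step selects a column $A_{(j)}$ and minimizes $\|b-Ax\|_2$ over the $j$th coordinate. This moves the iterate onto the hyperplane $\mathbb H_j=\{x:A_{(j)}^TAx=A_{(j)}^Tb\}$.

In the randomized coordinate descent (RCD) method of Leventhal and Lewis [10], the columns are drawn independently. Exact mean-square formulas for independent sampling were given by Agaskar et al. [1] for the Kaczmarz method and by Bai et al. [4] for RCD. Rules that use the residual are analyzed in [8].

Another approach is to make successive hyperplanes nearly orthogonal; see [9] for a recent discussion of such orderings. Wallace and Sekmen [16] proposed drawing the next hyperplane with probability proportional to the squared sine of its angle with the current one. The same idea motivates the work of Yu, Shen and Shao [18], whose algorithms ultimately use an angle involving the residual. In their Remark 3.1 they report that the angle between two hyperplanes did poorly in experiments, and they suggest looking for a better representation of it.

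Under such a rule the indices form a Markov chain. Sun et al. [14] proved linear convergence of Markov chain coordinate descent, with bounds that deteriorate with the mixing time and exclude periodic chains. Yaniv et al. [17] analyzed the chain that only forbids immediate repetition. These are upper bounds on the error, so they cannot show whether one rule is really faster than another.

In this work we ask whether *any* representation of the angle between successive hyperplanes can accelerate RCD. Every such representation gives symmetric weights, and for symmetric weights we compare exact mean-square rates.

- Against independent sampling with the same column frequencies, the gain is at most $\min\{2,(1+\mu)d/(d-1)\}$, where $\mu$ is the largest mean cosine of a move (Theorem 3.1). The factor $1+\mu$ is sharp. Thus larger angles leave *less* room for acceleration.
- Against uniform sampling, the weights $\sin^p\theta$ with $0<p\le2$ lose at most a factor two, whatever the mixing time. This is sharp, and it fails for every $p>2$ (Theorem 4.1). If $p\le2$ and no two columns are parallel, a diagonal scaling of the weights removes the loss (Corollary 4.2).
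- On Gaussian matrices with $n/m\to y\in(0,\infty)\setminus\{1\}$, no symmetric rule improves the rate of RCD by a fixed factor (Theorem 5.1). Gaussian matrices are the random test problems of [18].

Section 2 recalls the RCD method. Section 3 treats general symmetric weights, and Section 4 treats powers of the sine. In place of numerical experiments, Section 5 analyzes Gaussian matrices and extremal examples. Section 6 concludes the paper.

## 2. The RCD method

In this section we fix the notation and recall the exact rate of independent sampling.

Put $a_j=A_{(j)}/\|A_{(j)}\|_2$ and $v_k=A(x_k-x_\star)$, so that $\|v_k\|_2=\|x_k-x_\star\|_{A^TA}$. Using an orthonormal basis of $\mathrm{range}(A)$, we regard these as vectors in $\mathbb R^d$. Then $S=\sum_ja_ja_j^T$ is positive definite. Since $A^T(b-Ax_k)=-A^TA(x_k-x_\star)$, a step with index $j_k$ gives

$$v_{k+1}=H_{j_k}v_k,\qquad H_j=I-a_ja_j^T,\tag{2.1}$$

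whether or not (1.1) is consistent. The angle $\theta_{ij}\in[0,\pi/2]$ between $\mathbb H_i$ and $\mathbb H_j$ is defined by $\cos\theta_{ij}=|a_i^Ta_j|$.

For a given selection rule, let $E_k$ be the maximum of $\mathbb E\|v_k\|_2^2$ over unit vectors $v_0$, and let $\bar E_k\le E_k$ be its average over the unit sphere. The *rate* of the rule is

$$\gamma=1-\lim_{k\to\infty}E_k^{1/k}.$$

Symmetric matrices carry the Frobenius inner product and the semidefinite order $\preceq$. The map $Y\mapsto H_jYH_j$ is the orthogonal projection onto $\{Y:Ya_j=0\}$. We write

$$Q_jY=Y-H_jYH_j,\qquad h_j(Y)=\|Q_jY\|_F^2=2a_j^TY^2a_j-(a_j^TYa_j)^2.$$

Finally, $\mathbf 1$ is the vector of ones and $u=\mathbf 1/n$.

**Theorem 2.1.** [1, 4] *If the indices are drawn independently from a positive probability vector $q$, the rate is*

$$\gamma_{\rm iid}(q)=\min_{Y=Y^T,\ \|Y\|_F=1}\ \sum_{j=1}^nq_jh_j(Y).\tag{2.2}$$

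This form of the known result is rederived in Remark 3.1. Since $h_j(Y)\ge a_j^TY^2a_j\ge0$ and $h_j(I)=1$, it gives

$$\lambda_{\min}\Big(\sum_jq_ja_ja_j^T\Big)\le\gamma_{\rm iid}(q)\le\frac1d,\tag{2.3}$$

$$n\min_jq_j\le\frac{\gamma_{\rm iid}(q)}{\gamma_{\rm iid}(u)}\le n\max_jq_j.\tag{2.4}$$

We also need a finer estimate for uniform sampling.

**Lemma 2.1.** *Let $0<t<2\lambda_{\min}(S)$ and $Y=S(2S-tI)^{-1}$. If $a_j^TYa_j\le1$ for all $j$, then uniform sampling satisfies $E_k\le\mathrm{cond}(Y)(1-t/n)^k$. In particular, $\gamma_{\rm iid}(u)\ge t/n$.*

**Proof.** The matrix $Y$ is positive definite and commutes with $S$, and

$$\sum_jH_jYH_j=nY-2SY+\sum_j(a_j^TYa_j)a_ja_j^T\preceq nY-2SY+S=(n-t)Y.$$

Hence $\mathbb E[v_k^TYv_k]\le(1-t/n)^kv_0^TYv_0$. □

## 3. The RCDH method

In this section we define randomized coordinate descent with hyperplane angle probability (RCDH) and bound its possible gain.

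A *weight matrix* is a symmetric $n\times n$ matrix $W=(w_{ij})$ with nonnegative entries and positive row sums $s_i$. Put

$$s=\sum_is_i,\qquad P_{ij}=\frac{w_{ij}}{s_i},\qquad q_i=\frac{s_i}{s}.$$

The distribution $q$ is stationary for $P$, and we call its entries the *column frequencies*.

**Algorithm 1** The RCDH Method

**Input:** $A$, $b$, $W$, $K$, $x_0$ and $r_0=b-Ax_0$. **Output:** $x_K$.

For $k=0,1,\dots,K-1$:

1. Draw $j_k=j$ with probability $q_j$ if $k=0$, and with probability $P_{j_{k-1},j}$ otherwise.
2. Set $\alpha_k=A_{(j_k)}^Tr_k/\|A_{(j_k)}\|_2^2$.
3. Set $x_{k+1}=x_k+\alpha_ke_{j_k}$ and $r_{k+1}=r_k-\alpha_kA_{(j_k)}$.

The choice $w_{ij}=\varphi(\theta_{ij})$ covers every nonnegative function $\varphi$ for which the rule is defined. One may also measure the angle in another inner product, or include column norms through $w_{ij}=\|A_{(i)}\|_2^2\,\varphi(\theta_{ij})\|A_{(j)}\|_2^2$. Independent sampling is the case $W=qq^T$.

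Let $\mathcal V$ be the space of tuples $X=(X_1,\dots,X_n)$ of symmetric $d\times d$ matrices with $X_ja_j=0$ for all $j$. Define

$$\langle X,Z\rangle_q=\sum_jq_j\langle X_j,Z_j\rangle,\qquad\mathcal D(X)=\frac1{2s}\sum_{i,j}w_{ij}\|X_i-X_j\|_F^2.$$

The first lemma uses the second-moment operator of Markov jump linear systems [5], which is self-adjoint in our setting.

**Lemma 3.1.** *The rate of the RCDH method exists and equals*

$$\gamma(W)=\min_{0\ne X\in\mathcal V}\frac{\mathcal D(X)}{\|X\|_q^2}=\min_{0\ne X\in\mathcal V}\frac{\sum_{i,j}w_{ij}\|X_i-X_j\|_F^2}{2\sum_is_i\|X_i\|_F^2}.\tag{3.1}$$

*For $k\ge1$ we have $E_k\le\sqrt d\,(1-\gamma(W))^{k-1}$. Moreover, if $0\ne X\in\mathcal V$ satisfies $0\preceq X_j\preceq I$ for all $j$ and $\mathcal D(X)\le\eta\|X\|_q^2$ with $\eta\le1$, then*

$$\bar E_k\ge\frac{\|X\|_q^2}{d}(1-\eta)^k,\qquad k\ge1.\tag{3.2}$$

**Proof.** Define $T:\mathcal V\to\mathcal V$ by $(TX)_i=H_i\big(\sum_jP_{ij}X_j\big)H_i$. Then

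$$\langle Z,TX\rangle_q=\frac1s\sum_{i,j}w_{ij}\langle Z_i,X_j\rangle.\tag{3.3}$$

Thus $T$ is self-adjoint and $\langle X,TX\rangle_q=\|X\|_q^2-\mathcal D(X)$. Also, $T$ preserves tuples of positive semidefinite matrices.

Let $|X_j|=(X_j^2)^{1/2}$. The tuple $|X|$ lies in $\mathcal V$ and has the same norm as $X$. Splitting each matrix into its positive and negative parts gives $|\langle X_i,X_j\rangle|\le\langle|X_i|,|X_j|\rangle$, and hence $|\langle X,TX\rangle_q|\le\langle|X|,T|X|\rangle_q$. Therefore $\rho=\|T\|$ is the largest eigenvalue of $T$, and it has a positive semidefinite eigenvector. The minimum in (3.1) equals $1-\rho$.

Put $H=(H_1,\dots,H_n)\in\mathcal V$. Induction on $k$, conditioning on $j_1$, gives

$$\mathbb E\big[\|v_k\|_2^2\mid j_0=i\big]=v_0^T(T^{k-1}H)_iv_0.$$

It follows that

$$E_k\le\|T^{k-1}H\|_q\le\sqrt d\,\rho^{k-1},\qquad d\,\bar E_k=\langle H,T^{k-1}H\rangle_q.$$

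For $X$ as in the statement we have $0\preceq X_j=H_jX_jH_j\preceq H_j$, so $d\,\bar E_k\ge\langle X,T^{k-1}X\rangle_q$. If $k$ is odd, the spectral theorem and Jensen's inequality bound this below by $\|X\|_q^2(1-\eta)^{k-1}$. If $k$ is even, use $\bar E_k\ge\bar E_{k+1}$. This proves (3.2). Applying (3.2) to a small multiple of the eigenvector shows that $E_k^{1/k}\to\rho$. □

**Remark 3.1.** For symmetric $Y$ put $BY=(H_jYH_j)_{j=1}^n\in\mathcal V$. Then $B^*X=\sum_jq_jX_j$ and

$$\|BY\|_q^2=\|Y\|_F^2-\sum_jq_jh_j(Y).\tag{3.4}$$

When $W=qq^T$ we have $T=BB^*$, so the rate is $1-\|B\|^2$. This is (2.2).

The next lemma is an instance of a two-projection inequality of Fannes, Nachtergaele and Werner [7]. We give a direct proof, which identifies the constant.

**Lemma 3.2.** *For every symmetric $Y$ and all $i,j$,*

$$\|Q_iY-Q_jY\|_F^2\le(1+\cos\theta_{ij})\big(h_i(Y)+h_j(Y)\big).$$

**Proof.** Put $c=\cos\theta_{ij}$. If $c=1$, the left side vanishes, so assume $c<1$. If $\xi$ and $\zeta$ lie on two lines through the origin whose angle has cosine at most $c$, then

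$$\|\xi-\zeta\|^2\le(1+c)(\|\xi\|^2+\|\zeta\|^2).\tag{3.5}$$

Split $Y$ into four blocks according to $\mathbb R^d=U\oplus U^\perp$, where $U=\mathrm{span}\{a_i,a_j\}$. Both $Q_i$ and $Q_j$ act on the blocks separately, so it suffices to check each block.

On $Y_{22}$ both maps vanish. On $Y_{12}$ they are left multiplication by $a_ia_i^T$ and $a_ja_j^T$, so (3.5) applies to each column. The block $Y_{21}$ is its transpose.

On $U$ we have $H_i=t_it_i^T$ and $H_j=t_jt_j^T$, with unit vectors satisfying $|t_i^Tt_j|=c$. Thus, on the block $Y_{11}$, the maps $I-Q_i$ and $I-Q_j$ project onto the unit matrices $t_it_i^T$ and $t_jt_j^T$, whose inner product is $c^2$. In the plane spanned by these two matrices, $Q_i$ and $Q_j$ project onto lines with cosine $c^2\le c$, so (3.5) applies. On the orthogonal complement of that plane both maps are the identity, and their difference vanishes. □

We can now bound the gain of every symmetric rule.

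**Theorem 3.1.** *Let $W$ be a weight matrix with column frequencies $q$, and let*

$$\mu=\max_i\sum_{j\ne i}P_{ij}\cos\theta_{ij}.$$

*Then $\gamma(W)\le2\gamma_{\rm iid}(q)$ and*

$$\frac{\gamma(W)}{\gamma_{\rm iid}(q)}\le\frac{1+\mu}{1-\gamma_{\rm iid}(q)}\le\frac d{d-1}(1+\mu).\tag{3.6}$$

**Proof.** Put $\bar X=\sum_jq_jX_j$. From $\|X_i-X_j\|_F^2\le2\|X_i-\bar X\|_F^2+2\|X_j-\bar X\|_F^2$ we obtain

$$\mathcal D(X)\le2\sum_iq_i\|X_i-\bar X\|_F^2=\sum_{i,j}q_iq_j\|X_i-X_j\|_F^2.$$

The right side is twice the form $\mathcal D$ of the weight matrix $qq^T$. The first claim follows from (3.1).

Next, Lemma 3.2 and the symmetry of $W$ give, for every symmetric $Y$,

$$\begin{aligned}\mathcal D(BY)&=\frac1{2s}\sum_{i\ne j}w_{ij}\|Q_iY-Q_jY\|_F^2\\&\le\sum_iq_ih_i(Y)\sum_{j\ne i}P_{ij}(1+\cos\theta_{ij})\le(1+\mu)\sum_iq_ih_i(Y).\end{aligned}\tag{3.7}$$

Let $Y$ attain the minimum in (2.2), and insert $X=BY$ into (3.1). Then (3.4) and (3.7) give the first inequality in (3.6). The second follows from (2.3). □

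**Remark 3.2.** A symmetric rule that always moves to an orthogonal hyperplane has $\mu=0$. It gains at most $d/(d-1)$ over independent sampling with the same frequencies. When $d$ is large, a gain near two requires moves between nearly *parallel* hyperplanes. Examples 5.1 and 5.2 show that the bounds are sharp.

## 4. The RCDS method

In this section we study randomized coordinate descent with sine probability (RCDS). This is Algorithm 1 with

$$W_p=(\sin^p\theta_{ij})_{i,j=1}^n,\qquad p>0.$$

The row sums are positive because $d\ge2$. The case $p=2$ is the squared sine rule of [16] and [18, Remark 3.1]. The basic identity is

$$\sin\theta_{ij}=\tfrac1{\sqrt2}\|a_ia_i^T-a_ja_j^T\|_F,\tag{4.1}$$

which shows that the sine is a Euclidean distance. We need two lemmas.

**Lemma 4.1.** [13] *For points $y_1,\dots,y_n$ in a Euclidean space and $0<p\le2$, there are points $z_1,\dots,z_n$ in a Euclidean space with $\|z_i-z_j\|^2=\|y_i-y_j\|^p$.*

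The second lemma is a matrix analogue of familiar eigenvalue comparisons for reversible chains [2, 11].

**Lemma 4.2.** *If a weight matrix $W$ is negative semidefinite on a subspace of dimension $n-1$, then $\gamma(W)\ge\gamma_{\rm iid}(q)$.*

**Proof.** The subspace does not contain $\mathbf 1$, since $\mathbf 1^TW\mathbf 1=s>0$. Hence for each $f\in\mathbb R^n$ it contains some $f-t\mathbf 1$. Using $W\mathbf 1=sq$, we get

$$\frac1sf^TWf\le2t\,q^Tf-t^2\le(q^Tf)^2.$$

Apply this to each matrix entry of $X\in\mathcal V$ and add. By (3.3) and Remark 3.1,

$$\langle X,TX\rangle_q\le\|B^*X\|_F^2\le(1-\gamma_{\rm iid}(q))\|X\|_q^2.$$

The claim follows from (3.1). □

**Theorem 4.1.** *Let $c_p$ be the infimum of $\gamma(W_p)/\gamma_{\rm iid}(u)$ over all matrices, of any size, with rank at least two and no zero column. Then*

$$c_p=\frac12\quad(0<p\le2),\qquad\frac1{3(2^p+1)}\le c_p\le2^{1-p}\quad(p>2).$$

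*For $0<p\le2$ we also have $\gamma_{\rm iid}(q)\le\gamma(W_p)\le2\gamma_{\rm iid}(q)$, where $q$ is the frequency vector of $W_p$, and*

$$\mathbb E\|x_k-x_\star\|_{A^TA}^2\le\sqrt d\Big(1-\frac{\lambda_{\min}(S)}{2n}\Big)^{k-1}\|x_0-x_\star\|_{A^TA}^2,\qquad k\ge1.\tag{4.2}$$

**Proof.** First let $p\le2$. By (4.1) and Lemma 4.1, $w_{ij}=\|z_i-z_j\|^2$ for some points $z_i$, which we translate so that $\sum_iz_i=0$. If $\sum_if_i=0$, then

$$f^TW_pf=-2\Big\|\sum_if_iz_i\Big\|^2\le0.\tag{4.3}$$

Lemma 4.2 and Theorem 3.1 now give the two-sided comparison with $\gamma_{\rm iid}(q)$. Furthermore,

$$s_i=n\|z_i\|^2+\sum_j\|z_j\|^2,\qquad s=2n\sum_j\|z_j\|^2,$$

so $q_i\ge1/(2n)$. By (2.4), $\gamma(W_p)\ge\gamma_{\rm iid}(u)/2$. Combining this with (2.3) and Lemma 3.1 gives (4.2).

Now let $p>2$. Take $X\in\mathcal V$ and put $\Delta_{ij}=\|X_i-X_j\|_F^2$. Since $Q_iX_i=0$, we have $h_i(X_j)\le\Delta_{ij}$. Hence (2.2) gives $\gamma_{\rm iid}(u)\|X_j\|_F^2\le n^{-1}\sum_i\Delta_{ij}$, and therefore

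$$\gamma_{\rm iid}(u)\|X\|_q^2\le\frac1{ns}\sum_{i,j,l}w_{jl}\Delta_{ij}.\tag{4.4}$$

Consider a triple $(i,j,l)$, with repetitions allowed. Number its three pairs so that their weights satisfy $w_1\ge w_2\ge w_3$, and let $\Delta_1,\Delta_2,\Delta_3$ be the corresponding values of $\Delta$. The triangle inequality gives $w_1\le2^pw_2$ and $\Delta_3\le2\Delta_1+2\Delta_2$. With $C=3(2^p+1)$,

$$\sum_{\alpha\ne\beta}w_\alpha\Delta_\beta\le(2w_1+3w_2+w_3)\Delta_1+(3w_1+2w_2+w_3)\Delta_2\le C\sum_\alpha w_\alpha\Delta_\alpha.$$

Summing over all $n^3$ triples yields

$$6\sum_{i,j,l}w_{jl}\Delta_{ij}\le3Cn\sum_{i,j}w_{ij}\Delta_{ij}=6Cns\,\mathcal D(X).$$

With (4.4) and (3.1), this proves $c_p\ge1/C$.

The upper bounds $c_p\le1/2$ and $c_p\le2^{1-p}$ are proved in Example 5.3. □

The squared sine rule can differ appreciably from uniform sampling only if $S$ has an eigenvalue comparable to its trace $n$.

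**Corollary 4.1.** *With $\delta=\lambda_{\max}(S)/n<1$, we have $1-\delta\le\gamma(W_2)/\gamma_{\rm iid}(u)\le(1-\delta)^{-1}$.*

**Proof.** Here $w_{ij}\le1$ and $s_i=n-a_i^TSa_i\ge(1-\delta)n$. Thus $q_i\ge(1-\delta)/n$, and the lower bound follows from Theorem 4.1 and (2.4). For the upper bound, compare the last quotient in (3.1) for $W_2$ and for $\mathbf 1\mathbf 1^T$. □

For $p\le2$, any loss comes from the column frequencies, and these can be corrected.

**Corollary 4.2.** *Suppose that $0<p\le2$ and no two columns of $A$ are parallel. Then there is a positive diagonal matrix $D$ such that $DW_pD$ is doubly stochastic, and*

$$\gamma_{\rm iid}(u)\le\gamma(DW_pD)\le2\gamma_{\rm iid}(u).$$

**Proof.** A nonzero symmetric nonnegative matrix has such a scaling if each positive entry belongs to a permutation all of whose entries are positive [6]. For $W_p$, the nontrivial cyclic shifts provide these permutations. The frequencies of $DW_pD$ are uniform. By (4.3), this matrix is negative semidefinite on $\{f:\mathbf 1^TDf=0\}$. Apply Lemma 4.2 and Theorem 3.1. □

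**Remark 4.1.** The lower bounds on the rate in Theorem 4.1 use only that $w_{ij}^{1/p}$ is a Euclidean distance. They therefore remain valid if the angles in the weights are measured between the Euclidean normals $A^TA_{(j)}$ of the hyperplanes.

## 5. Gaussian matrices and extremal examples

Theorem 3.1 leaves open a gain from better column frequencies. We first show that Gaussian matrices offer no such gain, and then give the examples that establish sharpness.

Let $A$ have independent standard normal entries, with $m,n\to\infty$ and $n/m\to y\in(0,\infty)\setminus\{1\}$. Put $\lambda_\pm=(1\pm\sqrt y)^2$, and let $\sigma$ be the semicircle probability measure

$$d\sigma(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi y}\,d\lambda,\qquad\lambda_-\le\lambda\le\lambda_+.$$

**Lemma 5.1.** *In probability, $\max_{i\ne j}\cos\theta_{ij}\to0$ and the extreme eigenvalues of $S$ tend to $\lambda_\pm$. If $f$ is continuous near $[\lambda_-,\lambda_+]$, then, in probability,*

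$$\max_j\Big|a_j^Tf(S)a_j-\int f\,d\sigma\Big|\to0,\qquad\frac1n\mathrm{tr}f(S)\to\int\frac{f(\lambda)}\lambda\,d\sigma.$$

**Proof.** Standard Gaussian tail bounds [15] and a union bound give $\max_{i\ne j}\cos\theta_{ij}\to0$ and $\max_j\big|\|A_{(j)}\|_2^2/m-1\big|\to0$.

Let $M=A^TA/m$ and $G=(a_i^Ta_j)$. The empirical spectral distribution of $M$ tends to the Marchenko–Pastur law, which is $\lambda^{-1}d\sigma$ plus an atom at zero when $y>1$. The extreme nonzero eigenvalues of $M$ tend to $\lambda_\pm$ [3]. Since $G$ is a diagonal rescaling of $M$ with factors tending uniformly to one, $\|G-M\|_2\to0$. Both matrices have rank $d$, and the nonzero eigenvalues of $G$ are those of $S$. This proves the eigenvalue claim.

Extend $f$ from a closed neighborhood of $[\lambda_-,\lambda_+]$ to a continuous function with compact support, and put $\psi(\lambda)=\lambda f(\lambda)$. Then $a_j^Tf(S)a_j=\psi(G)_{jj}$, and polynomial approximation gives $\|\psi(G)-\psi(M)\|_2\to0$.

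The law of $M$ is invariant under orthogonal conjugation. Given its eigenvalue matrix $\Lambda$, the entry $\psi(M)_{jj}$ is therefore distributed as $\xi^T\psi(\Lambda)\xi$, with $\xi$ uniform on the unit sphere. This function of $\xi$ has Lipschitz constant at most $2\|\psi\|_\infty$ and mean $n^{-1}\mathrm{tr}\,\psi(M)\to\int f\,d\sigma$. By concentration on the sphere [15], a fixed deviation from the mean has probability exponentially small in $n$. A union bound over $j$ proves the first limit. The second follows from $\mathrm{tr}f(S)=\sum_ja_j^TS^{-1}f(S)a_j$. □

**Theorem 5.1.** *For the Gaussian matrices above, put*

$$\kappa=\begin{cases}2(1-\sqrt y)^2,&y+y^{-1}\le7,\\[2pt]\tfrac12\big(1+y+\sqrt{1-6y+y^2}\big),&y+y^{-1}>7.\end{cases}$$

*For each $\varepsilon\in(0,\kappa)$ there is a constant $C=C(y,\varepsilon)$ such that, with probability tending to one, the following hold for all $k\ge1$.*

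*(i) Uniform sampling satisfies $E_k\le C\big(1-\frac{\kappa-\varepsilon}n\big)^k$.*

*(ii) For all weight matrices $W$ simultaneously, the RCDH method satisfies $\bar E_k\ge C^{-1}\big(1-\frac{\kappa+\varepsilon}n\big)^k$.*

*In particular, $\sup_W\gamma(W)/\gamma_{\rm iid}(u)\to1$ in probability.*

**Proof.** For $0\le t\le2\lambda_-$ define

$$F(t)=\int\frac{\lambda}{2\lambda-t}\,d\sigma.$$

This function is continuous and strictly increasing, with $F(0)=1/2$. For $z\le\lambda_-$, the Stieltjes transform $g(z)=\int(\lambda-z)^{-1}d\sigma$ of the semicircle law is increasing and satisfies

$$yg^2-(1+y-z)g+1=0,\qquad g(\lambda_-)=y^{-1/2}.$$

Also $F(2z)=(1+zg(z))/2$. Hence $F(2\lambda_-)\le1$ if and only if $(1-\sqrt y)^2\le\sqrt y$, which is equivalent to $y+y^{-1}\le7$.

If $y+y^{-1}>7$, there is a unique $z\in(0,\lambda_-)$ with $F(2z)=1$, that is, with $g(z)=1/z$. It solves $2z^2-(1+y)z+y=0$. Since $z=1/g(z)>\sqrt y$ and the product of the roots is $y/2$, it is the larger root. Thus $2z=\kappa$. In both cases, $\kappa\le2\lambda_-$ and $F(\kappa-\varepsilon)<1$.

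By Lemma 5.1, with probability tending to one, the hypotheses of Lemma 2.1 hold for $t=\kappa-\varepsilon$ and $\mathrm{cond}(Y)$ is bounded by a constant. This proves (i).

For (ii) we seek a function $f$, continuous and nonnegative near $[\lambda_-,\lambda_+]$, such that $\beta=\int f^2\lambda^{-1}d\sigma>0$ and

$$R(f):=\frac{2\int f^2d\sigma-(\int f\,d\sigma)^2}{\beta}<\kappa+\varepsilon.$$

If $y+y^{-1}\le7$, take $f$ positive at $\lambda_-$ and zero beyond $\lambda_-+\varepsilon/3$. Then $R(f)\le2\lambda_-+2\varepsilon/3$. Otherwise take $f(\lambda)=\lambda/(2\lambda-\kappa)$. Then

$$\int(2-\kappa/\lambda)f^2\,d\sigma=\int f\,d\sigma=F(\kappa)=1,$$

so $R(f)=\kappa$. Since $R$ is unchanged by scaling, we may assume $0\le f\le1$ near $[\lambda_-,\lambda_+]$.

Put $Y=f(S)$ and $X=BY$. By Lemma 5.1, $h_j(Y)\to\beta R(f)$ uniformly in $j$, and $\|Y\|_F^2/n\to\beta$. For every $W$, (3.7) and (3.4) give

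$$\mathcal D(X)\le\big(1+\max_{i\ne j}\cos\theta_{ij}\big)\max_jh_j(Y),\qquad\|X\|_q^2\ge\|Y\|_F^2-\max_jh_j(Y).$$

The right sides do not depend on $W$. Hence, with probability tending to one, we have $0\preceq X_j\preceq I$ and, for all $W$,

$$\mathcal D(X)\le\frac{\kappa+\varepsilon}n\|X\|_q^2,\qquad\|X\|_q^2\ge\frac{\beta n}2\ge\frac{\beta d}2.$$

Now (3.2) gives (ii). The last claim follows because $\varepsilon$ is arbitrary and $uu^T$ is a weight matrix. □

**Remark 5.1.** The number $\kappa$, including its change of form, agrees with the exponent found by Paquette et al. [12] for uniformly sampled stochastic gradient descent at the corresponding step size. The contribution of Theorem 5.1 is that no symmetric rule exceeds it, even with weights tuned to $A$. By (2.4), the final conclusion also holds with the norm-based probabilities of [10] in place of $u$.

**Example 5.1.** Let $A=I_n$. Then $d=n$, and $\gamma_{\rm iid}(u)=1/n$ by (2.3). The sine rule has $W_p=\mathbf 1\mathbf 1^T-I$, $q=u$ and $\mu=0$. Its quotient in (3.1) is $n/(n-1)$ times that of $\mathbf 1\mathbf 1^T$, so both inequalities in (3.6) are equalities.

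The cyclic order also has uniform frequencies and orthogonal moves, but it terminates after $n$ steps and has rate one. Taking $n\ge3$ shows that symmetry cannot be dropped from Theorem 3.1.

**Example 5.2.** We show that the factor $1+\mu$ is sharp. Let $n\ge3$ be odd, let $l$ be coprime to $n$, and suppose that $\alpha=2\pi l/n$ satisfies $c:=-\cos\alpha>0$. Such values of $c$ are dense in $(0,1)$. For $j$ modulo $n$, take the columns

$$a_j=\begin{pmatrix}\sqrt{1-\varepsilon^2}\,\omega_j\\\varepsilon\end{pmatrix},\qquad\omega_j=\begin{pmatrix}\cos j\alpha\\\sin j\alpha\end{pmatrix}.$$

Let $w_{ij}=1$ if $j=i\pm1$, and $w_{ij}=0$ otherwise. Since $|\cos k\alpha|=c$ only for $k\equiv\pm1\pmod n$, these weights are a function of $\theta_{ij}$ when $\varepsilon$ is small. We have $q=u$, and $\mu\to c$ as $\varepsilon\to0$. The choice $Y=e_3e_3^T$ in (2.2) gives $\gamma_{\rm iid}(u)\le2\varepsilon^2$.

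Let $X$ be a positive semidefinite minimizer in (3.1) with $\|X\|_q=1$. By Theorem 3.1, $\mathcal D(X)\to0$. Every limit point of $X$ is therefore a constant tuple whose entry annihilates $e_1$ and $e_2$. Hence $X_j\to e_3e_3^T$.

Let $\xi_j\in\mathbb R^2$ consist of the first two entries of $X_je_3$. The equation $e_3^TX_ja_j=0$ gives $\xi_j^T\omega_j=-(1+o(1))\varepsilon$. Since $2\omega_j-\omega_{j-1}-\omega_{j+1}=2(1+c)\omega_j$, summation by parts yields

$$\frac1n\sum_j(\xi_{j+1}-\xi_j)^T(\omega_{j+1}-\omega_j)=-2(1+c+o(1))\varepsilon.$$

We have $\|\omega_{j+1}-\omega_j\|_2^2=2(1+c)$, and $\xi_j$ occurs twice in the symmetric matrix $X_j$. By the Cauchy–Schwarz inequality,

$$\gamma(W)=\frac1{2n}\sum_j\|X_{j+1}-X_j\|_F^2\ge\frac1n\sum_j\|\xi_{j+1}-\xi_j\|_2^2\ge2(1+c+o(1))\varepsilon^2.$$

Together with (3.6), this gives $\gamma(W)/\gamma_{\rm iid}(u)\to1+c$. Letting $c\to1$ shows that the constant two is also sharp.

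**Example 5.3.** We complete the proof of Theorem 4.1. In $\mathbb R^3$ take

$$a_1=\sqrt{1-\varepsilon^2}\,e_1+\varepsilon e_3,\qquad a_2=\sqrt{1-\varepsilon^2}\,e_1-\varepsilon e_3.$$

Let $a_3,\dots,a_n$ be fixed unit vectors in $\mathrm{span}\{e_1,e_2\}$, not all parallel to $e_1$. Let $q^0$ be the limit of the frequencies of $W_p$ as $\varepsilon\to0$.

The matrix $S$ is block diagonal. Its leading $2\times2$ block has a positive definite limit, and its last entry is $2\varepsilon^2$. Fix $\tau\in(0,1)$ and take $t=4\tau\varepsilon^2$ in Lemma 2.1. Then $a_j^TYa_j\to1/2$ for every $j$, so the lemma applies for small $\varepsilon$. Since $\tau$ is arbitrary,

$$\gamma_{\rm iid}(u)\ge(4-o(1))\varepsilon^2/n.$$

Now take $Y=e_3e_3^T$. Then $h_1(Y)=h_2(Y)\le2\varepsilon^2$, and $Q_jY=0$ for $j\ge3$. Moreover, $q_1=q_2$, $w_{12}\to0$ and $\|BY\|_q\to1$. Expanding the squares gives

$$\mathcal D(BY)=2q_1h_1(Y)-\frac{2w_{12}}s\langle Q_1Y,Q_2Y\rangle\le(4q_1^0+o(1))\varepsilon^2.$$

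By (3.1), $c_p\le nq_1^0$ for every such configuration.

If $a_3=\dots=a_{n-1}=e_1$ and $a_n=e_2$, then $nq_1^0=n/(2n-2)$. Letting $n\to\infty$ gives $c_p\le1/2$.

Alternatively, let $n=2N+2$, and take $N$ copies of each of the vectors $(\cos\alpha)e_1\pm(\sin\alpha)e_2$, where $0<\alpha<\pi/4$. Then

$$nq_1^0=\frac{(2N+2)\,2N\sin^p\alpha}{2N^2\sin^p2\alpha+8N\sin^p\alpha}=\frac{2N+2}{N(2\cos\alpha)^p+4}.$$

Letting $N\to\infty$ and then $\alpha\to0$ gives $c_p\le2^{1-p}$.

## 6. Conclusion

A probability built from the angle between successive hyperplanes changes both how often each column is used and the order in which the columns occur. In the mean-square rate, the order is worth at most a factor two, and at most $d/(d-1)$ when successive hyperplanes are orthogonal. For large Gaussian matrices that are not asymptotically square, neither change gives a gain in the limit. Among powers of the sine, the square is the largest that always retains half the rate of uniform sampling.

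The results do not cover rules that use the residual, such as the RCDA method of [18], or nonreversible orders. For $p>2$ we have determined $c_p$ only up to an absolute constant, and we do not know whether $c_p=2^{1-p}$.
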